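# A Short Proof of the Recovery Theorem for the Subspace-Constrained Tyler's Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Yu, Zhang and Lerman on the subspace-constrained Tyler's estimator (STE). The theorem asserts that a well-initialized STE converges to Tyler's M-estimator of the inliers, and that its subspaces converge r-linearly to the inlier subspace. One symmetric perturbation estimate reduces the analysis to the scalar recursion $u_{k+1}\le q(1+u_k)^3u_k$, where $q<1$. The argument needs a weaker initialization condition than the original statement, and it uses no earlier convergence theorem for Tyler's iteration.

## 1. Introduction

Robust subspace recovery (RSR) asks for a $d$-dimensional subspace of $\mathbb R^D$ from a dataset in which only some points, the inliers, lie on it. Tyler's M-estimator (TME) [9] solves this problem for data in general position when the fraction of inliers exceeds $d/D$ [11]. Lerman and Zhang [8] recently extended this guarantee to the fraction $d/D$ itself. Below that fraction, the general problem is Small Set Expansion hard [4].

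Yu, Zhang and Lerman [10] introduced STE, which follows each step of Tyler's iteration by flattening and shrinking the bottom $D-d$ eigenvalues. Their main result [10, Theorem 1] allows fractions of inliers below $d/D$, given a good initialization. It has two conclusions: the estimated subspaces converge r-linearly, and the matrices converge to the TME of the inliers.

The proof is deferred to a companion paper [7], which is the closest earlier work and contains the only proof we know. Its current version states the conclusion on subspaces, with explicit constants [7, Theorem 3.1]. According to the account in [7, §§1–3], on which our comparison relies, the argument follows two spectral ratios. It shows that one diverges while the other stays bounded, using technical lemmas proved in an appendix.

This work derives both conclusions from one observation. The inlier part of the weighted covariance and the rank-$d$ truncation of that covariance are close to each other, so each is quadratically small on the kernel of the other. An STE step therefore loses the same factor $1+u_k$ along the inlier subspace and across it, and it suffices to run an induction on the single number $u_k$. The same estimate shows that STE performs Tyler's iteration on the inliers with summable relative errors. Convergence of the matrices then follows from the inequality of arithmetic and geometric means (AM–GM).

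Several ingredients are borrowed. The Schur complement and the two ratios, whose combination defines $u_k$, come from [7, 10], and we claim no novelty for the elementary bounds on the weights in §4.3. The split of the update into inlier and outlier parts also appears in [8]. Comparing Tyler's iterates with a fixed point goes back to [5, 9]. Measuring progress by AM–GM is standard for scaling algorithms [6], which include Tyler's iteration [3]. Stability under summable errors is a known principle for nonexpansive maps [1], and Lemma 1(a) is a form of the Davis–Kahan bound [2]. We prove what we need from all of these.

We recall the algorithms in §2, state the theorem in §3, prove it in §4 and conclude in §5.

## 2. The STE Algorithm

### 2.1. Notation

Let $1\le d<D$, let $L_*\subset\mathbb R^D$ be a $d$-subspace, and let $\mathcal X$ be a finite multiset of nonzero vectors. It consists of $n_1\ge1$ inliers, $\mathcal X_{in}=\mathcal X\cap L_*$, and $n_0\ge1$ outliers, $\mathcal X_{out}=\mathcal X\setminus L_*$.

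We write $P_L$ for the orthogonal projector onto $L$ and set $Q=I-P_{L_*}$. The columns of $U\in\mathbb R^{D\times d}$ form an orthonormal basis of $L_*$. For a $d$-subspace $L$, $\angle(L,L_*)$ is the largest principal angle, so that
$$\sin\angle(L,L_*)=\max\{\|P_{L_*}v\|:\ v\perp L,\ \|v\|=1\}.$$

The sets $S_+(m)$ and $S_{++}(m)$ consist of the positive semidefinite and positive definite $m\times m$ matrices, and $\preceq$ is the semidefinite order. Matrix norms are spectral. Eigenvalues are ordered as $\sigma_1\ge\sigma_2\ge\cdots$, and $\sigma_{d+1,D}$ is the mean of $\sigma_{d+1},\dots,\sigma_D$.

We use two textbook consequences of the min–max principle. First, $A\preceq B$ implies $\sigma_i(A)\le\sigma_i(B)$ for all $i$. Second, $(D-d)\,\sigma_{d+1,D}(A)\le\operatorname{tr}(QAQ)$ for $A\in S_+(D)$.

### 2.2. Tyler's Estimator of the Inliers

Let $y$ range over the projected inliers $U^\top x$, $x\in\mathcal X_{in}$. For $M\in S_{++}(d)$, Tyler's energy and Tyler's map are
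$$F(M)=\frac d{n_1}\sum_y\log(y^\top M^{-1}y)+\log\det M,\qquad T(M)=\frac d{n_1}\sum_y\frac{yy^\top}{y^\top M^{-1}y}.$$
The formula for $T$ gives, for $\lambda>0$,
$$T(\lambda M)=\lambda T(M),\qquad M\preceq M'\Rightarrow T(M)\preceq T(M'),\qquad \operatorname{tr}\big(M^{-1}T(M)\big)=d.\tag{1}$$

A *TME solution* is a trace-one minimizer of the scale-invariant function $F$. Equivalently, it is a trace-one fixed point of $T$. We recall the reason for this classical equivalence.

The gradient of $F$ is $M^{-1}(M-T(M))M^{-1}$, so minimizers are fixed points. Conversely, given a fixed point, change coordinates so that it is $I$ and rescale each $y$ to unit length. This changes $F$ by a constant and gives $\frac d{n_1}\sum_y yy^\top=I$. Summing Jensen's inequality $\log(y^\top M^{-1}y)\ge-y^\top(\log M)y$ then yields $F(M)\ge0=F(I)$.

Equality forces each $y$ to be an eigenvector of $M$. In that case, multiplying $\frac d{n_1}\sum_y yy^\top=I$ by the projector onto a $j$-dimensional eigenspace and taking traces shows that this eigenspace contains exactly $n_1j/d$ of the points. Hence the TME solution is unique if every $j$-subspace with $1\le j<d$ contains fewer than $n_1j/d$ of them.

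### 2.3. Formulation of STE

Fix $0<\gamma<1$ and $\Sigma_0=\Sigma^{(0)}\in S_{++}(D)$. For $k\ge0$, set
$$Z_k=\frac d{n_1}\sum_{x\in\mathcal X}\frac{xx^\top}{x^\top\Sigma_k^{-1}x},\qquad c_{k+1}=\gamma\,\sigma_{d+1,D}(Z_k).$$
Let $L^{(k+1)}$ be the span of the top $d$ eigenvectors of $Z_k$, with ties broken arbitrarily, and let
$$\Sigma_{k+1}=Z_kP_{L^{(k+1)}}+c_{k+1}\big(I-P_{L^{(k+1)}}\big).$$
This update is homogeneous, so the STE iterates of [10] are $\Sigma^{(k)}=\Sigma_k/\operatorname{tr}\Sigma_k$ for $k\ge1$. Their top $d$ eigenvectors span $L^{(k)}$. Setting $c_0=\sigma_D(\Sigma_0)$, we have $c_k=\sigma_D(\Sigma_k)$ for every $k$.

## 3. Theory

We recall the three assumptions of [10].

**Assumption 1:** For $1\le j\le d$, no $j$-subspace of $L_*$ contains more than $n_1j/d$ points.

**Assumption 2:** The dimension-scaled signal-to-noise ratio $\text{DS-SNR}=\frac{n_1/d}{n_0/(D-d)}$ exceeds $\gamma$. That is,
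$$q:=\gamma/\text{DS-SNR}<1.$$

**Quantities in Assumption 3:** Define
$$M_k=(U^\top\Sigma_k^{-1}U)^{-1},\qquad b_k=\|Q\Sigma_kQ\|.$$
By block inversion, $M_k$ is the Schur complement of the $L_*^\perp$ block of $\Sigma_k$. Completing the square gives its usual description
$$z^\top M_kz=\min\{v^\top\Sigma_kv:\ U^\top v=z\}.\tag{2}$$
Let $\Sigma_{in,*}\in S_{++}(d)$ be a TME solution. Its existence is presupposed by Assumption 3, and is an explicit hypothesis in [7]. The condition numbers are
$$\kappa_1=\frac{\sigma_d(M_0)}{b_0},\qquad\kappa_2=\frac{b_0}{c_0},\qquad\kappa_{in}=\frac{\sigma_1(\Sigma_{in,*})}{\sigma_d(\Sigma_{in,*})},$$
and the alignment and stability statistics are
$$\mathcal A=\Big\|\sum_{x\in\mathcal X_{out}}\frac{xx^\top}{\|Qx\|^2}\Big\|,\qquad\mathcal S=\sigma_{d+1,D}\Big(\sum_{x\in\mathcal X}\frac{xx^\top}{\|x\|^2}\Big).$$
The inliers span $L_*$ because $T(\Sigma_{in,*})$ is nonsingular. Since there is also an outlier, $\mathcal S>0$.

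**Assumption 3:** For a constant $C\ge\frac{3}{2(1-q)}$,
$$\kappa_1\ge C\,\frac{d\,\kappa_{in}\mathcal A}{n_1}\left(\kappa_{in}+\frac{\mathcal A}{\frac{n_1}d-\gamma\frac{n_0}{D-d}}+\frac{\kappa_2\mathcal A}{\gamma\mathcal S}(1+\kappa_{in})\right).\tag{3}$$

For the value of $C$, [10] refers to [7]. The value in [7, (14)] is $(30-2q)/(1-q)$, which our range includes.

**Generic theory:** Our proof uses only the last summand of (3), through
$$\omega=\frac{d\,\kappa_{in}\,\kappa_2\,\mathcal A^2}{\gamma\,n_1\,\mathcal S\,\kappa_1},\qquad\rho=q(1+\omega)^3.$$
Since $\kappa_{in}\ge1$, Assumptions 2 and 3 give $\omega\le1/(2C)\le(1-q)/3$. Therefore $\rho\le q\exp(1-q)<1$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold or, more generally, that $\Sigma_{in,*}$ exists and $\rho<1$. Then all STE iterates are positive definite, and the following hold.*

*(i) The angle $\angle(L^{(k)},L_*)$ converges r-linearly to zero. Explicitly, for $k\ge1$,*
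$$\sin\angle(L^{(k)},L_*)\le\frac{d\,\kappa_{in}\mathcal A}{n_1\kappa_1}\,\rho^{k-1}.$$

*(ii) The sequence $\Sigma^{(k)}$ converges to $U\Sigma_\infty U^\top$, where $\Sigma_\infty$ is a TME solution for the inliers. In particular, the limit is $U\Sigma_{in,*}U^\top$ whenever the TME solution is unique.*

**Identification of the limit:** The statement in [10] speaks of "the" TME solution. By §2.2, the solution is unique when Assumption 1 is strict for $j<d$. Without uniqueness, the limit can depend on the initialization, so the statement must be read as in (ii).

For example, let $\mathcal X$ consist of the six signed coordinate vectors of $\mathbb R^3$, and let $L_*$ be the plane of the first two coordinates. For any $s_1,s_2>0$ and sufficiently small $t>0$, the initialization $\operatorname{diag}(s_1,s_2,t)$ satisfies Assumptions 1–3, and $\Sigma_k=\operatorname{diag}(s_1,s_2,\gamma^kt)$.

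**Comparison with earlier conditions:** The condition $\rho<1$ is a lower bound on $\kappa_1$ that is linear in $\kappa_{in}$. Both (3) and [7, (13)], which is (3) without its first summand, are quadratic in $\kappa_{in}$. Under [7, (13)–(14)] we have $\omega\le(1-q)/56$, and so $\rho\le q+7\omega\le(1+q)/2$. Thus (i) also implies the bound on $\sin\angle(L^{(k)},L_*)$ in [7, Theorem 3.1].

## 4. Proof of Theorem 1

We treat the modification of the eigenvalues in §4.1 and Tyler's iteration with errors in §4.2. We apply both to STE in §4.3.

### 4.1. Flattening the Bottom Eigenvalues

**Lemma 1.** *Let $W,E\in S_+(D)$ satisfy $\operatorname{Im}W=L_*$, $\sigma_d(W)\ge a>0$ and $\|E\|\le e$. Let $L$ be the span of the top $d$ eigenvectors of $Z=W+E$. Let $0<c\le\sigma_{d+1}(Z)$ and $\Sigma=ZP_L+c(I-P_L)$. Then, for any $u\ge e^2/(ac)$,*

*(a) $\sin\angle(L,L_*)\le e/a$;*

*(b) $\|\Sigma-W\|\le2e$;*

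*(c) $\|Q\Sigma Q\|\le(1+u)c$;*

*(d) $W\preceq(1+u)\Sigma$.*

*Proof.* Put $H=ZP_L$. From $W\preceq Z\preceq W+eI$ we get $\sigma_d(Z)\ge a$ and $\sigma_{d+1}(Z)\le e$. Thus the nonzero eigenvalues of both $H$ and $W$ are at least $a$. Moreover, $H-W=E-(Z-H)$ is a difference of two matrices lying between $0$ and $eI$, so
$$\|H-W\|\le e.$$
Since $c\le e$, this gives (b).

If $v\perp L$, then $Hv=0$, and hence $a\|P_{L_*}v\|\le\|Wv\|\le e\|v\|$. This gives (a), and also
$$v^\top Wv\le\|Wv\|^2/a\le uc\|v\|^2\qquad(v\perp L).\tag{4}$$
Exchanging the roles of $H$ and $W$ gives $v^\top Hv\le uc\|v\|^2$ for $v\perp L_*$. Since $\Sigma\preceq H+cI$, this proves (c).

Finally, write any vector as $v=v_1+v_2$ with $v_1\in L$ and $v_2\perp L$. The triangle inequality, $W\preceq Z$, (4) and Cauchy–Schwarz give
$$v^\top Wv\le\Big(\sqrt{v_1^\top Zv_1}+\sqrt{uc}\,\|v_2\|\Big)^2\le(1+u)\big(v_1^\top Zv_1+c\|v_2\|^2\big)=(1+u)\,v^\top\Sigma v.$$
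This is (d). ∎

### 4.2. Tyler's Iteration with Summable Errors

**Lemma 2.** *Suppose that $T$ has a fixed point in $S_{++}(d)$. Let $(M_k)$ be any sequence in $S_{++}(d)$ such that*
$$(1+t_k)^{-1}T(M_k)\preceq M_{k+1}\preceq(1+t_k)T(M_k),$$
*where $t_k\ge0$ and $\sum_kt_k<\infty$. Then $M_k$ converges to a fixed point of $T$ in $S_{++}(d)$.*

*Proof.* Let $p_m=\prod_{k\ge m}(1+t_k)$, so that $p_m\to1$. For any fixed point $G$ and any $\lambda\ge1$, (1) and induction give
$$\lambda^{-1}G\preceq M_m\preceq\lambda G\quad\Longrightarrow\quad(\lambda p_m)^{-1}G\preceq M_k\preceq\lambda p_mG\quad\text{for all }k\ge m.\tag{5}$$
Taking $m=0$ and $\lambda$ large shows that the sequence stays in a compact subset of $S_{++}(d)$.

Let $r(M)=\det(M^{-1}T(M))$. The positive semidefinite matrix $M^{-1/2}T(M)M^{-1/2}$ has trace $d$ by (1). By AM–GM, $r(M)\le1$, with equality only if $T(M)=M$. The upper bound in the hypothesis gives
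$$\det M_k\le p_0^d\,\det M_0\prod_{j<k}r(M_j).$$
The left side is bounded away from zero, so $r(M_j)\to1$.

Now let $G$ be a limit point of the sequence. By continuity $r(G)=1$, so $G$ is a fixed point. For every $\lambda>1$, the premise of (5) holds for this $G$ with arbitrarily large $m$. Hence $M_k\to G$. ∎

### 4.3. A Scalar Recursion for STE

Let $M_*=\Sigma_{in,*}/\sigma_d(\Sigma_{in,*})$, so that $T(M_*)=M_*$ and $I\preceq M_*\preceq\kappa_{in}I$. Whenever $\Sigma_k$ is positive definite, define
$$a_k=\max\{a:\ M_k\succeq aM_*\},\qquad e_k=\frac{d\mathcal A}{n_1}\,b_k,\qquad\varepsilon_k=\frac{e_k}{a_k},\qquad u_k=\frac{\mathcal A}{\gamma\mathcal S}\cdot\frac{b_k}{c_k}\,\varepsilon_k.$$
Since $a_0\ge\sigma_d(M_0)/\kappa_{in}$, we have
$$\varepsilon_0\le\frac{d\,\kappa_{in}\mathcal A}{n_1\kappa_1},\qquad u_0\le\omega.\tag{6}$$

**Reweighting:** Assume that $\Sigma_k$ is positive definite. Write $Z_k=W_k+E_k$, where $W_k$ is the sum over the inliers and $E_k$ is the sum over the outliers. An inlier $x=Uy$ satisfies $x^\top\Sigma_k^{-1}x=y^\top M_k^{-1}y$. Together with (1), this gives
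$$W_k=U\,T(M_k)\,U^\top,\qquad T(M_k)\succeq a_kM_*\succeq a_kI.\tag{7}$$

By Cauchy–Schwarz,
$$\|Qx\|^4=(x^\top Qx)^2\le(x^\top\Sigma_k^{-1}x)(x^\top Q\Sigma_kQx)\le(x^\top\Sigma_k^{-1}x)\,b_k\|Qx\|^2.$$
So the weight $1/(x^\top\Sigma_k^{-1}x)$ of an outlier is at most $b_k/\|Qx\|^2$. It follows that $\|E_k\|\le e_k$ and $\operatorname{tr}(QZ_kQ)=\operatorname{tr}(QE_kQ)\le dn_0b_k/n_1$. On the other hand, the weight of every point is at least $c_k/\|x\|^2$, because $\Sigma_k\succeq c_kI$. The two min–max facts of §2.1 now give
$$0<\frac{\gamma d\mathcal S}{n_1}\,c_k\le c_{k+1}\le q\,b_k.\tag{8}$$
In particular, $\Sigma_{k+1}$ is positive definite, and by induction so is every iterate.

**Flattening:** The lower bound in (8) says that $e_k^2/(a_kc_{k+1})\le u_k$. Hence Lemma 1 applies to $W_k$ and $E_k$ with $(a,e,c,u)=(a_k,e_k,c_{k+1},u_k)$ and $\Sigma=\Sigma_{k+1}$. We obtain
$$(1+u_k)^{-1}T(M_k)\preceq M_{k+1}\preceq T(M_k)+2e_kI\preceq(1+2\varepsilon_k)\,T(M_k).\tag{9}$$
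The first inequality follows from part (d) and (2). The second follows from part (b) by taking $v=Uz$ in (2), and the third follows from (7).

Combining (9) with (7), and part (c) with (8), gives
$$a_{k+1}\ge\frac{a_k}{1+u_k},\qquad b_{k+1}\le(1+u_k)\,c_{k+1}\le q(1+u_k)\,b_k.\tag{10}$$
Thus $\varepsilon_{k+1}\le q(1+u_k)^2\varepsilon_k$. Since $b_k\ge c_k$, we also have $b_{k+1}/c_{k+1}\le(1+u_k)\,b_k/c_k$. Multiplying these two inequalities yields
$$u_{k+1}\le q(1+u_k)^3\,u_k.\tag{11}$$

**Convergence:** By (6), (11) and induction, $u_k\le\rho^k\omega\le\omega$ for all $k$. Then (10) gives $\varepsilon_k\le\rho^k\varepsilon_0$ and $e_k\le\rho^ke_0$. Lemma 1(a) states that $\sin\angle(L^{(k+1)},L_*)\le\varepsilon_k$. Together with (6), and $\theta\le\frac\pi2\sin\theta$ on $[0,\pi/2]$, this proves (i).

By (9), Lemma 2 applies with the summable errors $t_k=u_k+2\varepsilon_k$. Hence $M_k\to G$ for some $G\in S_{++}(d)$ with $T(G)=G$. Lemma 1(b) gives
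$$\|\Sigma_{k+1}-U\,T(M_k)\,U^\top\|\le2e_k\to0,$$
so $\Sigma_k\to UGU^\top$. Dividing by the trace proves (ii), with $\Sigma_\infty=G/\operatorname{tr}G$. ∎

## 5. Conclusions

Both conclusions of the recovery theorem for STE follow from two elementary lemmas and the recursion (11), under a condition weaker than Assumption 3. The proof also gives a sharper rate. Iterating $\varepsilon_{k+1}\le q(1+u_k)^2\varepsilon_k$ yields
$$\sin\angle(L^{(k+1)},L_*)\le\exp\!\Big(\frac{2\omega}{1-\rho}\Big)\,\varepsilon_0\,q^k,$$
which is a non-asymptotic form of the convergence factor $\gamma/\text{DS-SNR}$ in [7, Corollary 3.3].

We have not treated noisy inliers or initialization by TME under the generalized haystack model, which are the subjects of separate theorems in [7, 10]. It would be interesting to see whether Lemma 1 shortens those proofs as well.
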